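# Towards Understanding Relearning after Catastrophic Forgetting in Two-layer Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that has forgotten a task often relearns it quickly. We prove this in the two-layer convolutional neural network (CNN) and multi-view data model for which Li, Wang and Liu (2025) established catastrophic forgetting (CF). Consider any number of tasks in which no feature is anti-correlated with the label, given the other features. While the weights stay bounded, gradient descent undoes $\Delta$ units of interfering training in time $O(1+\Delta^{1/4})$, up to a sampling term. In the $K$-task version of their model we find the exact constant, and we prove a phase transition at spectral radius one of a task interference matrix. Below the threshold, forgetting stops after $\Theta(\log\log(1/\sigma_0))$ task visits, where $\sigma_0$ is the initialization scale, and all relearning takes a vanishing fraction of the training time. Above it, forgetting recurs for a number of visits polynomial in $1/\sigma_0$, and stops only when the network learns the weak feature shared by all tasks.

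## 1. Introduction

In continual learning (CL), a model is trained on one task after another, and its accuracy on earlier tasks can fall to chance. This is catastrophic forgetting (CF) (McCloskey & Cohen, 1989). Accuracy alone does not say how much has been lost. If the features of an old task have been erased, every return to it costs as much as learning it. If they have only been silenced, it may be much cheaper to repair forgetting than to prevent it. Experiments have long suggested the second possibility: networks relearn quickly, and forget less after each repetition (Hetherington & Seidenberg, 1989; Davidson & Mozer, 2020).

Li et al. (2025) identified a mechanism for CF in a two-layer CNN trained by gradient descent (GD). The network solves the first task with a strong task-specific feature and ignores a weak general one. In the second task, the strong feature appears with a random sign, and GD suppresses it. Their analysis ends after the second task, which leaves three questions. What remains of the forgotten feature? Does forgetting stop if tasks recur? Is the general feature ever learned?

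We answer all three. Our starting point is that GD learns a predictive feature at first order in the network output, but suppresses an irrelevant one only at second order. A weight that took time $1/\sigma_0$ to grow from $\sigma_0$ decays in the same time only to $\sigma_0^{1/4}$. This is small enough to destroy accuracy, and large enough to preserve almost all the work of learning.

Our contributions are as follows:

- **A fourth-root law for relearning.** We bound the relearning time for a general class of multi-view tasks under arbitrary intermediate training (Theorem 5.1), and obtain exact asymptotics in the model of Li et al. (Theorem 5.2). A square-root bound holds for smooth homogeneous patch-wise networks of any depth with fixed upper layers (Theorem 5.5).
- **A phase transition for recurring tasks.** We prove global convergence of sequential GD from random initialization, with finite samples, background noise and a constant step size. The number of visits needed jumps from doubly logarithmic to polynomial at an explicit spectral threshold, with matching bounds on both sides. The same threshold decides whether the general feature is learned (Theorem 5.3).
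- **Replay with one example per task.** Below the threshold, one stored example per task restores all tasks in a vanishing fraction of the training time (Corollary 5.4).

## 2. Related Works

**Theoretical Analysis on Recurring Tasks.** In linear models, repeating jointly solvable tasks makes forgetting vanish (Evron et al., 2022; 2023; Jung et al., 2025). For weakly regularized homogeneous networks, Schliserman et al. (2026) prove local convergence and show that global convergence can fail. Taheri et al. (2025) bound forgetting in the kernel regime. Our convergence result concerns a specific data model, but it is global, holds in the feature learning regime, and has matching lower bounds.

**Savings in Relearning.** Faster relearning is called *savings*, after Ebbinghaus (1885). Early observations in neural networks are due to Hinton & Plaut (1987) and Hetherington & Seidenberg (1989). Luo et al. (2026) measure how relearning time grows with the duration of fine-tuning. Palit et al. (2026) explain a different kind of reversible forgetting, caused by a common shift of representations that normalization withdraws. To our knowledge, neither a fourth-root law nor the transition in Theorem 5.3 has been proved before.

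**Theoretical Analysis in Two-Layer CNNs.** The multi-view model is due to Allen-Zhu & Li (2023), and our control of noise follows the approach of Cao et al. (2022). The closest work is Li et al. (2025), from which we take the architecture and the three kinds of features. Ding et al. (2026) study full replay in a related model.

Two further ideas are borrowed. Our potential function comes from viewing reparameterized GD as mirror descent (Woodworth et al., 2020; Amid & Warmuth, 2020). The spectral condition for overcoming mutual interference is classical in power control (Foschini & Miljanic, 1993).

## 3. Preliminaries

**Data.** There are $K$ binary tasks, each with $n$ i.i.d. training points. The features are $J$ orthonormal vectors $\mathbf e_j\in\mathbb R^d$, and $\Pi$ is the projection onto their orthogonal complement.

**Definition 3.1 (Multi-view tasks).** A task $\tau$ is a distribution of coefficients $\beta\in[-1,1]^J$. A data point has a uniform label $y\in\{\pm1\}$, feature patches $y\beta_j\mathbf e_j$, and $P$ noise patches $\boldsymbol\xi\sim\mathcal N(0,\sigma_\xi^2d^{-1}\Pi)$. The label, the vector $\beta$ and the noise patches are independent. Put $X_j=\beta_j^3$. The tasks are *non-conflicting* if
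$$\mathbb E_\tau\big[X_j\mid (X_k)_{k\ne j}\big]\ge0\qquad\text{for all }\tau,j .$$

Thus a feature may be predictive, absent or random, with a different strength in every task. The main example extends the data of Li et al. (2025) to $K$ tasks.

**Definition 3.2 ($K$-task model).** There are task-specific features $\mathbf e_1,\dots,\mathbf e_K$ and a general feature $\mathbf e_0$. In task $\tau$,
$$\beta_\tau=1,\qquad \beta_0=\alpha_v\ge 0,\qquad \beta_k=\chi_k\alpha_{\tau k}\quad(k\ne0,\tau),$$
where $\alpha_{\tau k}\in(0,1]$ and the $\chi_k$ are independent uniform signs. The *interference matrix* has entries $M_{\tau k}=\alpha_{\tau k}^3$ and $M_{\tau\tau}=0$. Its spectral radius is $\rho$.

The model of Li et al., normalized to $\alpha_u=1$, has $K=2$ and $\alpha_{12}=\alpha_{21}=\alpha_\zeta<1$.

**Model.** The CNN has $C$ channels and output
$$F(\mathbf x)=\sum_{c=1}^C\sum_{p}\langle\mathbf w_c,\mathbf x_p\rangle^3,\qquad \mathbf w_c(0)\sim\mathcal N(0,\sigma_0^2\mathbf I_d).$$
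We write
$$a_{c,j}=\langle\mathbf w_c,\mathbf e_j\rangle,\qquad A=(a_{c,j}),\qquad h_j=\sum_ca_{c,j}^3,\qquad a_j=\max_ca_{c,j},$$
and $z_j=1/a_j$ when $a_j>0$. The margin of a point is $m=yF(\mathbf x)=\langle X,h\rangle+b$, where $b$ is the contribution of the noise patches. In the $K$-task model, $v=\alpha_v^3h_0$ is the margin supplied by the general feature.

**Training Process.** Let $\ell(m)=\log(1+e^{-m})$ and $g=-\ell'$, and let $L_\tau$ be the average training loss of task $\tau$. Each GD step has size $\eta$ and advances *time* by $\eta$. In general, each step may use any mixture (convex combination) of the $L_\tau$.

For the $K$-task model we use plain sequential training. A *schedule* is a sequence $\tau_1,\tau_2,\dots$ with $\tau_{i+1}\ne\tau_i$ in which every $B$ consecutive entries contain all tasks. The cyclic schedule has $B=K$. Visit $i$ runs GD on $L_{\tau_i}$ until the task is *mastered*, meaning $L_{\tau_i}\le\varepsilon$. Its duration is $T_i\ge0$.

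**Definition 3.3.** A visit *ends with CF* if a previously mastered task then has test error at least $2^{-K}$. We denote by $N$ the first visit after which all tasks are mastered simultaneously. No step is taken after visit $N$.

Asymptotic notation refers to $\sigma_0\to0$. Put
$$\Lambda=\log\frac1{\sigma_0},\qquad \delta=\Lambda\sqrt{\frac Jn}+8CP(\sigma_0\sigma_\xi\Lambda)^3,\qquad T^*=\frac{n}{72\,\sigma_0\sigma_\xi^3\Lambda}.$$

**Condition 3.4.**

1. Each of $n,P,C,J,K,\sigma_\xi$ lies between $1$ and a fixed power of $1/\sigma_0$.
2. $d\ge(nP\Lambda)^2$.
3. $\delta\le\sigma_0^\kappa$ for a constant $\kappa\in(0,1)$.

**Condition 3.5 ($K$-task model).** In addition to Condition 3.4:

1. $K\ge2$, $C$, $M$, $B$ and $0<\varepsilon\le2^{-K-3}$ are fixed, $\rho\ne1$, and $\eta$ is a sufficiently small constant.
2. $\alpha_v=o(1)$ and $n/(\sigma_\xi^3\Lambda)\to\infty$.
3. If $\rho>1$, then also $\alpha_v\ge\sqrt{\sigma_0}$ and $n\alpha_v^3/(\sigma_\xi^3\Lambda)\to\infty$.
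4. We condition on $\omega_{c,j}=a_{c,j}(0)/\sigma_0$. These numbers are distinct and nonzero, and $\omega_j=\max_c\omega_{c,j}>0$ for every $j$.

Under Condition 3.5, implicit constants may depend on the fixed quantities, on $\kappa$ and on the $\omega_{c,j}$.

*Remark* 3.6. Item 4 has probability $(1-2^{-C})^{K+1}$. Up to logarithms, the condition on $d$ and item 2 are those of Li et al. (2025). Item 3 ensures that the general feature can be learned before noise is memorized.

## 4. Theoretical Insights in Relearning Process

This section is informal. We use one channel and continuous time, and ignore noise.

### 4.1. Forgetting Is a Second-Order Effect

Each feature satisfies $\dot z_j=-3G_j$, where $G_j=\mathbb E[g(m)X_j]$. During most of a long visit the output is close to zero, so $g(m)\approx\frac12-\frac m4$. For the feature of the current task, $G_\tau\approx\frac12$, and learning takes time $\frac23z_\tau$.

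For a random feature, the constant term averages out. What remains is $G_k\approx-\frac14M_{\tau k}^2z_k^{-3}$, which gives
$$z_k(t)^4\approx3M_{\tau k}^2\,t .$$
So $z_k$, which measures the work needed to relearn the feature, grows only as $t^{1/4}$.

### 4.2. Forgetting Limits Itself

The time spent on one task is what erodes the others. Fast relearning therefore causes little forgetting, which makes the next relearning faster. For two alternating tasks, $T_{i+1}\asymp T_i^{1/4}$ for $i\ge2$, and visits have constant length after about $\log_4\log(1/\sigma_0)$ switches.

Task-specific features can solve all tasks at once exactly when some $h\ge0$ satisfies $h>Mh$, that is, when $\rho<1$. Otherwise the tasks keep displacing one another. Every resulting step advances the general feature, which is never suppressed and eventually resolves the competition.

### 4.3. Replay Can Wait

Li et al. (2025, Section 4.3) use $\Theta(n)$ replayed points to keep the old feature from decreasing. This opposes forgetting where it is strongest. If the feature is allowed to decay, the force against it almost vanishes, and a short review at the end suffices.

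## 5. Main Results

Theorems 5.1 and 5.5 are proved in Appendix C, and the other results in Appendix E. The first theorem allows polynomially many tasks and features and arbitrary intermediate training.

**Theorem 5.1 (Savings).** *Let the tasks be non-conflicting and assume Condition 3.4. With probability $1-o(1)$, the following holds for all $R\ge1$ and $\gamma\in(0,1]$ with $\eta\le\gamma/(23R^4)$ and $\delta\le\gamma/(9R^3)$.*

*Consider any run of total time at most $T^*$ along which $\|A\|_F\le R$. Let $L$ be the training loss of a task or a mixture of tasks, with value $L(s)$ at time $s$. If the run uses $L$ from time $s+\Delta$ onward, then $L$ can remain above $L(s)+\gamma$ for a further time of at most*
$$\frac{3R^3}{\gamma}\Big(1+(C\Delta)^{1/4}+2\delta\Delta\Big).$$

The test error of task $\tau$ is at most $2L_\tau+o(1)$ throughout (Lemma B.1). The term $\delta\Delta$ allows for accidental correlations in a finite sample.

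In the $K$-task model, we prove that the task-specific weights stay bounded, so the next three results need no such hypothesis. The first shows that the exponent $1/4$ is exact.

**Theorem 5.2 (Exact relearning law).** *Assume Condition 3.5. Fix $i$ and put $k=\tau_i$. The following holds with probability $1-o(1)$.*

1. *If visit $i$ is the first visit to task $k$, then $T_i=\dfrac{2+o(1)}{3\sigma_0\omega_k}$.*
2. *If the previous visit to task $k$ was visit $i'$, then task $k$ has test error $\frac12\pm o(1)$ when visit $i$ begins. If also $\delta=o(\sigma_0^{3/4})$, then*
$$T_i=\Big(\frac23+o(1)\Big)\Big(3\sum_{i'<l<i}M_{\tau_lk}^2\,T_l\Big)^{1/4}.$$

For two alternating tasks, the visits therefore have lengths of order
$$\sigma_0^{-1},\quad\sigma_0^{-1},\quad\sigma_0^{-1/4},\quad\sigma_0^{-1/16},\quad\dots,$$
although each of these revisits begins at chance accuracy. The next theorem describes the entire run.

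**Theorem 5.3 (Phase transition).** *Assume Condition 3.5. With probability $1-o(1)$, for every schedule, $N$ is finite and the final network has test error $o(1)$ on every task. Moreover:*

1. *If $\rho<1$, every visit $i$ with $B\le i\le(K-1)\log_4\log(1/\sigma_0)-O(1)$ ends with CF, and*
$$N\le(B-1)\log_4\log(1/\sigma_0)+O(1).$$
*In particular, the cyclic schedule has $N=(K-1)\log_4\log(1/\sigma_0)\pm O(1)$. All revisits together take time $O(\sigma_0^{-1/4}+\delta/\sigma_0)$. The general feature is never learned: $|v|=O(\sigma_0^3)$ throughout.*

2. *If $\rho>1$, there is a constant $c_0>0$ such that every visit $i$ with $B\le i\le c_0/(\sigma_0\alpha_v^3)$ ends with CF, and*
$$N=\Theta\Big(\frac1{\sigma_0\alpha_v^3}\Big).$$
*The general feature is learned: $v\ge1$ at the end.*

For $\rho<1$, the total time is thus $1+o(1)$ times the sum of the times needed to learn each task alone. Relearning also needs very little data.

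**Corollary 5.4 (One example per task).** *Assume Condition 3.5, $\rho<1$ and $(\sigma_0^{3/4}+\delta)\sigma_\xi^3\Lambda\to0$. Visit each task once, keeping only one of its training points, chosen to have all $\chi_k=-1$. Then continue cyclically, using each stored point as the whole training set of its task. With probability $1-o(1)$, training ends after additional time $O(\sigma_0^{-1/4}+\delta/\sigma_0)$, and every task then has test error $o(1)$.*

Finally, savings is not specific to two layers. Let $q$ be a positive odd integer and let $\psi\in C^2(\mathbb R^C)$ satisfy $\psi(u\mathbf a)=u^q\psi(\mathbf a)$ for all real $u$. Examples are bias-free networks of any depth with cubic activations.

**Theorem 5.5 (Any depth).** *Let $F(\mathbf x)=\sum_p\psi(W\mathbf x_p)$ and $\sigma_\xi=0$, and let the tasks be non-conflicting with $X_j=\beta_j^q$. Train $W$ by gradient flow on piecewise constant mixtures of population losses, and put $\mathbf a_j=W\mathbf e_j$. If a mixture $L$ is used from time $t=s+\Delta$ onward, then for every $\gamma>0$ it reaches $L(s)+\gamma$ or less within time*
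$$\frac1\gamma\Bigg(\frac1{2q}\sum_j\|\mathbf a_j(t)\|^2+\sqrt{\frac\Delta{4q}}\,\sum_j\|\mathbf a_j(s)\|\,\psi(\mathbf a_j(s))_+\Bigg).$$

*Remark* 5.6. If all random features have strength $\alpha_\zeta$, then $\rho=(K-1)\alpha_\zeta^3$. For any fixed $\alpha_\zeta<1$, the setting of Li et al. (2025) lies below the threshold. At the value $\alpha_\zeta=0.8$ used in their replay experiment, a third task moves it above the threshold.

The proof of their Lemma E.3 follows the decay of a forgotten weight $a$ at a rate proportional to $a^2$ down to scale $\sigma_0$. For small $a$, the population drift is instead proportional to $a^5$. Their conclusion $a=o(1)$ agrees with ours, and this difference in rate is what produces savings.

*Remark* 5.7. The non-conflict assumption cannot simply be dropped. Suppose task 2 has $\beta_2=1$ and $\beta_1=-\alpha$. By (4) below, each step raises $z_1$ by at least $\alpha^3$ times the amount by which it lowers $z_2$. Learning $\mathbf e_2$ then returns $z_1$ to order $1/\sigma_0$.

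## 6. Conclusion

In the multi-view CNN, chance accuracy on an old task is compatible with retaining almost all the work of learning it. Relearning follows a fourth-root law, and one spectral radius decides whether recurring tasks settle quickly or force the network to learn the general feature.

The results are theoretical, and assume orthogonal features, fixed upper layers and full-batch gradients. The critical case $\rho=1$, overlapping features and trained upper layers remain open.

## A. Useful Lemmas

We use repeatedly that $0<g<1$, $0<-g'\le\frac14$ and $-m\le\ell(m)\le e^{-m}$.

**Lemma A.1** (Vapnik–Chervonenkis; Devroye et al., 1996, Theorem 12.5). *For a class of sets with shatter coefficient $S(n)$, the empirical frequencies of $n$ i.i.d. points are all within $u$ of their probabilities, except with probability at most $8S(n)e^{-nu^2/32}$.*

Intersections of two half-spaces in $\mathbb R^J$ have $S(n)\le(n+1)^{2J+2}$.

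**Lemma A.2.** *For non-conflicting tasks and all $h\in\mathbb R^J$,*
$$\mathbb E_\tau[g(\langle X,h\rangle)X_j]\ge-\tfrac14(h_j)_+ .$$

*Proof.* Let $m'=\sum_{k\ne j}X_kh_k$. Conditioning on the other coordinates gives $\mathbb E_\tau[g(m')X_j]\ge0$. By the mean value theorem,
$$\big(g(m'+X_jh_j)-g(m')\big)X_j=-\lambda X_j^2h_j$$
for some $\lambda\in[0,\frac14]$. Take expectations and add. ∎

## B. Background Noise and Sampling Error

Write $\operatorname{avg}$ for the weighted average over the training points of the loss under consideration, and put
$$G_j=\operatorname{avg}\,g(m)X_j,\qquad \widehat G_j(h)=\operatorname{avg}\,g(\langle X,h\rangle)X_j .$$

**Lemma B.1.** *Under Condition 3.4, there is an event of probability $1-o(1)$, independent of $A(0)$, on which the following holds for every run up to time $T^*$.*

1. *Every training point has $|b|\le\delta$. A fresh point has $|b|\le\delta$ with probability $1-o(1)$. Both statements remain true after an additional time $T^*/n$ of steps on single training points.*
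2. *For every task, $\widehat G_j(h)$ is within $\delta$ of $\mathbb E_\tau[g(\langle X,h\rangle)X_j]$ for all $h$ and $j$. At the current $h$, so is $G_j$.*
3. *The test error of task $\tau$ is at most $2L_\tau+o(1)$.*

*Proof.* Let $\nu=\sigma_0\sigma_\xi\Lambda$, and let $\boldsymbol\xi,\boldsymbol\xi'$ be distinct training noise patches. By chi-squared and Gaussian tail bounds, each of the inequalities
$$\|\boldsymbol\xi\|^2\le2\sigma_\xi^2,\quad \|\Pi\mathbf w_c(0)\|^2\le2d\sigma_0^2,\quad |\langle\mathbf w_c(0),\boldsymbol\xi\rangle|\le\nu,\quad |\langle\boldsymbol\xi,\boldsymbol\xi'\rangle|\le\frac{\sigma_\xi^2\Lambda}{\sqrt d}$$
fails with probability $e^{-\Omega(\Lambda^2)}$. There are polynomially many, so all hold with probability $1-o(1)$. Given this, the last two also hold with probability $1-o(1)$ for the patches $\boldsymbol\xi$ of a fresh point.

Suppose that $|\langle\mathbf w_c,\boldsymbol\xi'\rangle|\le2\nu$ for all training patches. A step on $n'\le n$ equally weighted points changes $\langle\mathbf w_c,\boldsymbol\xi\rangle$ by at most
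$$\frac{3\eta}{n'}(2\nu)^2\Big(2\sigma_\xi^2+\frac{n'P\sigma_\xi^2\Lambda}{\sqrt d}\Big)\le\frac{36\eta\nu^2\sigma_\xi^2}{n'} .$$
The bound with $n'=n$ also holds for mixtures. By induction, all these inner products stay within $2\nu$ as long as $\sum\eta/n'\le1/(36\nu\sigma_\xi^2)=2T^*/n$. Hence $|b|\le8CP\nu^3\le\delta$, which proves item 1.

Apply Lemma A.1 to intersections of two half-spaces with $u=\frac12\Lambda\sqrt{J/n}$. Since $\log(n+1)=O(\Lambda)$, its conclusion holds for all tasks with probability $1-o(1)$. Now
$$g(\langle X,h\rangle)X_j=\int_0^1\!\!\int_{\mathbb R}\mathbf 1\{\langle X,h\rangle<r\}\big(\mathbf 1\{X_j>s\}-\mathbf 1\{X_j<-s\}\big)(-g'(r))\,dr\,ds .$$
So $\widehat G_j(h)$ has error at most $2u$. Also $|G_j-\widehat G_j(h)|\le2CP\nu^3$, which proves item 2.

Finally, the test error is at most $\mathbb P_\tau(\langle X,h\rangle\le\delta)+o(1)$. By Lemma A.1 and item 1, this exceeds the fraction of training points with $m\le2\delta$ by at most $o(1)$. That fraction is at most $L_\tau/\ell(2\delta)\le2L_\tau$. ∎

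We work on this event from now on. With Lemma A.2 it gives, for every mixture,
$$G_j\ge-\tfrac14(h_j)_+-\delta,\qquad \widehat G_j(h)\ge-\tfrac14(h_j)_+-\delta. \tag{1}$$

## C. Update Rule and Savings

A superscript $+$ denotes the value after one step. By orthogonality, each $a=a_{c,j}$ satisfies
$$a^+=a(1+x),\qquad x=3\eta G_ja,\qquad |G_j|\le1. \tag{2}$$
Whenever the channels of feature $j$ are bounded by $R\ge1$ and $\eta\le1/(23R^4)$, we have
$$|x|\le\tfrac12,\qquad\text{and the step preserves the signs and order of the channels.} \tag{3}$$
Indeed, $a\mapsto a+3\eta G_ja^2$ is increasing on $[-R,R]$ and fixes $0$. Taking reciprocals gives
$$\frac1{a^+}-\frac1a=-\frac{3\eta G_j}{1+x}=-3\eta G_j+\frac{9\eta^2G_j^2a}{1+x}. \tag{4}$$
In the next two lemmas, these bounds on the channels and the step size are assumed for the features concerned.

**Lemma C.1 (Trace of a forgotten feature).** *If $a_j(s)>0$, then*
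$$z_j(s+\Delta)\le z_j(s)+1+3(C\Delta)^{1/4}+6\delta\Delta .$$

*Proof.* Assume $\Delta>0$ and put $Z=(C\Delta)^{1/4}$. By (4), any step raises $z_j$ by at most $6\eta\le1$. If $z_j\ge Z$, then $h_j\le CZ^{-3}$, so by (1) the step raises $z_j$ by at most $6\eta(\frac14CZ^{-3}+\delta)$. Summing over the steps after the last one that starts below $Z$, or over all steps if there is none, gives
$$z_j(s+\Delta)\le\max\{z_j(s),Z+1\}+\tfrac32Z+6\delta\Delta .\qquad∎$$

**Lemma C.2 (Potential).** *Let $\mathcal J$ be a set of features with $\sum_{c,\,j\in\mathcal J}a_{c,j}^2\le R^2$. Let $h^*_j\ge0$ for $j\in\mathcal J$, with $h_j^*>0$ only if $a_j>0$. Define*
$$\Phi=\frac12\sum_{c,\,j\in\mathcal J}a_{c,j}^2+\sum_{j:\,h_j^*>0}h_j^*z_j\ \ge0 .$$
*Let $L$ be the current loss, and let $L^*$ be its value when $h_j$ is replaced by $h_j^*$ for $j\in\mathcal J$, with the rest of each margin unchanged. Then*
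$$\Phi^+-\Phi\le3\eta(L^*-L)+\eta^2\big(5R^4+18R\|h^*\|_1\big).$$

*Proof.* By (2), the first term of $\Phi$ changes by at most $3\eta\sum_{\mathcal J}G_jh_j+\frac92\eta^2R^4$. By (4), $z_j$ changes by at most $-3\eta G_j+18\eta^2R$. If $m^*$ denotes the modified margin, convexity of $\ell$ gives
$$\sum_{j\in\mathcal J}G_j(h_j-h_j^*)=\operatorname{avg}\,g(m)(m-m^*)\le L^*-L.\qquad∎$$

**Proof of Theorem 5.1.** Take all features in $\mathcal J$ and put $h^*_j=h_j(s)_+$. Then $\|h^*\|_1\le\|h(s)\|_1\le R^3$.

Let $\widehat L(h)=\operatorname{avg}\ell(\langle X,h\rangle)$, for the mixture defining $L$. By (1), $\partial_j\widehat L=-\widehat G_j\le\delta$ wherever $h_j\le0$. Raising the negative coordinates of $h(s)$ to zero therefore raises $\widehat L$ by at most $\delta R^3$. Noise changes a loss by at most $\delta$, so throughout relearning
$$L^*\le L(s)+\delta(2+R^3)\le L(s)+\gamma/3 .$$
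While $L>L(s)+\gamma$, Lemma C.2 gives
$$\Phi^+-\Phi\le-2\eta\gamma+23\eta^2R^4\le-\eta\gamma .$$
Hence this lasts for a time of at most $\Phi(s+\Delta)/\gamma$.

If $h_j^*>0$, then $h_j^*\le a_j(s)\sum_ca_{c,j}(s)^2$. Thus $\sum_jh_j^*z_j(s)\le R^2$, and Lemma C.1 yields
$$\Phi(s+\Delta)\le\tfrac32R^2+R^3\big(1+3(C\Delta)^{1/4}+6\delta\Delta\big)\le3R^3\big(1+(C\Delta)^{1/4}+2\delta\Delta\big).\qquad∎$$

**Proof of Theorem 5.5.** Put $h_j=\psi(\mathbf a_j)$. The margin is $\langle X,h\rangle$, and
$$\dot{\mathbf a}_j=G_j\nabla\psi(\mathbf a_j),\qquad G_j=\mathbb E[g(\langle X,h\rangle)X_j].$$
Let $\Gamma_j$ be the maximal solution of $\Gamma_j'=\nabla\psi(\Gamma_j)$ with $\Gamma_j(0)=\mathbf a_j(s)$, and let $\theta_j$ be the integral of $G_j$ since time $s$. By uniqueness, $\mathbf a_j=\Gamma_j(\theta_j)$. Here $\theta_j$ stays in the domain of $\Gamma_j$, because gradient flow on a nonnegative loss cannot blow up in finite time.

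The function $H_j=\psi\circ\Gamma_j$ is nondecreasing, and Euler's identity gives $(\|\Gamma_j\|^2)'=2qH_j$. For $\theta<0$, therefore,
$$\|\mathbf a_j(s)\|^2\ge2q\int_\theta^0H_j\ge2q|\theta|H_j(\theta).$$
Lemma A.2 gives $\dot\theta_j\ge-\frac14H_j(\theta_j)_+$. So whenever $\theta_j<0$, the derivative of $\theta_j^2$ is at most $\|\mathbf a_j(s)\|^2/(4q)$. Consequently
$$\theta_j(t)\ge-\|\mathbf a_j(s)\|\sqrt{\Delta/(4q)}. \tag{5}$$

Put $h_j^*=H_j(0)_+$ and
$$\Phi=\sum_j\Big(\frac{\|\mathbf a_j\|^2}{2q}-h_j^*\theta_j\Big).$$
Each summand is nonnegative. This is clear if $h_j^*=0$, and otherwise the summand is a convex function of $\theta_j$ minimized at $0$. View $L$ as a convex function of $h$. Lemma A.2 gives $L(h^*)\le L(h(s))$, so during relearning
$$\dot\Phi=\sum_jG_j(h_j-h_j^*)\le L(h(s))-L(h).$$
The relearning time is thus at most $\Phi(t)/\gamma$, and (5) completes the proof. ∎

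## D. Learning Dynamics over Repeated Visits

Assume Condition 3.5. From here on, $k$ ranges over $1,\dots,K$ and $h=(h_1,\dots,h_K)$. Define
$$Q=\sum_{c,k}a_{c,k}^2,\qquad \mu_\tau=h_\tau+v-\sum_kM_{\tau k}|h_k|,\qquad \mu^*=\log\frac2\varepsilon,\qquad T_v=\frac1{\sigma_0\alpha_v^3}.$$
Thus $\mu_\tau$ is the noiseless margin of the worst sign pattern in task $\tau$. If $\alpha_v=0$, then $v\equiv0$ and $T_v=\infty$.

We provisionally stop the run if $Q>R^2$ or if the next step would pass time $\bar T$. Here $\bar T=T^*$ for $\rho>1$, and $\bar T=\min\{T^*,1/(\sigma_0\alpha_v)\}$ for $\rho<1$. The constant $R$ is chosen in Lemma D.2, then $\eta$ is chosen small, and then $\sigma_0\to0$. All estimates concern the stopped run. Lemmas D.2 and D.3 show that the stop never occurs.

**Mastery.** With probability $1-o(1)$, each of the $2^{K-1}$ sign patterns has frequency at least $2^{-K}$ in each training set. Then
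$$2^{-K}\ell(\mu_\tau+\delta)\le L_\tau\le\ell(\mu_\tau-\delta). \tag{6}$$
Since $\ell(2)>\frac18$, a mastered task has $\mu_\tau\ge1$, and hence test error $o(1)$. Conversely, $\mu_\tau\le-\Omega(1)$ implies test error at least $2^{1-K}-o(1)$.

By (6), a step on task $\tau$ is taken only if $\mu_\tau<\mu^*$. At such a step,
$$\bar g:=\operatorname{avg}g(m)\ge g_0:=2^{-K}g(\mu^*+1),\qquad v\le\mu^*+R^3 .$$

**The task-specific feature.** Here $G_\tau=\bar g$. By (2)–(4), all its channels increase, and
$$2\eta g_0\le z_\tau-z_\tau^+\le3\eta,\qquad 0\le h_\tau^+-h_\tau\le15\eta Q^2\le1. \tag{7}$$

**The general feature.** Each $\tilde a=\alpha_va_{c,0}$ satisfies $\tilde a^+=\tilde a+3\eta\alpha_v^2\bar g\tilde a^2$. So $v$ is nondecreasing and $v\ge-O(\sigma_0^3)$. The bound on $v$ keeps every $\tilde a$ bounded at every step. For the largest channel, $1/\tilde a$ starts at $1/(\alpha_v\sigma_0\omega_0)$ and decreases by between $2\eta g_0\alpha_v^2$ and $3\eta\alpha_v^2$ per step. It follows that:

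- the total time is $O(T_v)$;
- $|v|=O(\sigma_0^3)$ until time $T_v/(6\omega_0)$;
- the time spent with $v>\frac12$ is $O(\alpha_v^{-2})$.

For $\rho<1$ we have $\bar T=o(T_v)$, so the second item covers the whole run. In both phases, the time spent with $v>\frac12$ is therefore $O(1/\sigma_0)$.

**The random features.** For $k\ne\tau$, let $m'$ be the noiseless margin without feature $k$. Averaging over $\chi_k$ and using Lemma B.1 gives
$$G_k=-\lambda M_{\tau k}^2h_k+O(\delta),\qquad \lambda=\frac12\,\mathbb E\int_{-1}^1-g'(m'+uM_{\tau k}h_k)\,du. \tag{8}$$
The argument of $g'$ has absolute value at most $\|h\|_1+|v|$. Hence $\lambda\le\frac14$, and $\lambda$ is bounded below by a positive constant depending on $R$.

**Lemma D.1.** *Every visit lasts $O(1/\sigma_0)$, and $z_k(t)\le z_k(0)+o(1/\sigma_0)$ at all times. Negative channels stay $O(\sigma_0)$ in absolute value. In particular,*
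$$a_k^3-O(\sigma_0^3)\le h_k\le Ca_k^3. \tag{9}$$

*Proof.* Suppose inductively that $z_k\le2z_k(0)$ for all $k$ before time $t$. By (7), each visit so far has lasted $O(1/\sigma_0)$.

Let $s\le t$ be the end of the last visit to $k$ that ended with $v\le\frac12$, or $s=0$ if there is none. In the first case $h_k(s)\ge\frac12$, so $z_k(s)\le(2C)^{1/3}\le z_k(0)$. The interval $[s,t]$ is covered by $B$ visits and the time spent with $v>\frac12$. Thus $t-s=O(1/\sigma_0)$, and Lemma C.1 gives
$$z_k(t)\le z_k(0)+O(\sigma_0^{-1/4}+\delta/\sigma_0).$$
This closes the induction.

For a negative channel $a$ of feature $k$, (4) gives $1/a^+-1/a\le-3\eta G_k\le z_k^+-z_k$. Summing, $1/a(t)\le1/a(0)+o(1/\sigma_0)\le-\Omega(1/\sigma_0)$. ∎

Since $\sigma_0^3\le\delta$, (8) and (9) have two consequences for $k\ne\tau$. First, $G_k\le O(\delta)$. Together with Lemma D.1, this gives
$$z_k=z_k(0)+o(1/\sigma_0)\quad\text{until the first visit to }k. \tag{10}$$
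Second, $G_k>0$ is possible only if $a_k=o(1)$. Therefore
$$\text{over any part of a visit to }\tau\ne k,\text{ each }a_{c,k}^2\text{ and }|h_k|\text{ rises by at most }o(1). \tag{11}$$

For $\rho<1$, put $\mathbf r=\sum_{l\ge0}M^l\mathbf 1$, so that $\mathbf r\ge\mathbf 1$ and $M\mathbf r=\mathbf r-\mathbf 1$. For $\rho>1$, the Perron–Frobenius theorem gives a positive probability vector $\pi$ with $\pi^\top M=\rho\pi^\top$. Then
$$\min_\tau\mu_\tau\le\sum_\tau\pi_\tau\mu_\tau\le v-(\rho-1)\sum_k\pi_k|h_k|. \tag{12}$$

**Lemma D.2 (Bounded weights).** *$Q$ is bounded by a constant independent of $R$ and $\eta$. We choose $R\ge1$ with $R^2$ larger than this constant.*

*Proof.* All $O(\cdot)$ and $\Omega(\cdot)$ constants in this proof are independent of $R$ and $\eta$.

*Case $\rho<1$.* We show by induction that $h\le(\mu^*+3)\mathbf r$. A coordinate $h_k$ with $k\ne\tau$ increases only while it is $o(1)$. A step on task $\tau$ requires $\mu_\tau<\mu^*$, which implies
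$$h_\tau\le\mu^*+1+(\mu^*+3)(r_\tau-1).$$
By (7), the step adds at most $1$, so the bound persists. Lemma D.1 now bounds $Q$.

*Case $\rho>1$.* Lemma C.2, with $\mathcal J=\{1,\dots,K\}$ and $h^*=0$, gives
$$Q^+-Q\le6\eta\big(\ell(v-\delta)-L_\tau\big)+10\eta^2R^4\le6\eta(1-L_\tau), \tag{13}$$
where we take $10\eta R^4\le\varepsilon$. Once $v\ge\mu^*$, we have $\ell(v-\delta)\le\frac23\varepsilon$ and $L_\tau>\varepsilon$ at every step, so $Q$ decreases.

Call the steps of a visit that start with $a_\tau\ge1$ its *late part*. By (7), it lasts at most $1/(2g_0)$. Before it, the channels of feature $\tau$ are $O(1)$. Using (11) before the late part and (13) within it, $Q$ rises by $O(1)$ over any part of a visit. The same is then true of any part of a *window* of $B$ consecutive visits.

It therefore suffices to prove the following claim. If a window starts at a sufficiently large value $Q=Q_1$, and $v\le\mu^*$ throughout, then it ends with $Q\le Q_1$.

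Suppose otherwise. Then $Q=Q_1\pm O(1)$ throughout the window. Summing (13) over any late part in it gives
$$\sum\eta L_\tau=O(1). \tag{14}$$
Let $U$ be the increase of $h_\tau$ over that late part, and let $u$ be the increase still to come at a given step. The last step starts with $\mu_\tau<\mu^*$. By (7), (11) and the monotonicity of $v$, the given step starts with $\mu_\tau\le\mu^*+1-u+o(1)$. By (6),
$$L_\tau\ge2^{-K}(u-\mu^*-2).$$
By (7), at least $\Omega(U/(\eta Q_1^2))$ steps start with $u\ge U/2$. If $U\ge4(\mu^*+2)$, each has $L_\tau=\Omega(U)$, and (14) gives $U^2=O(Q_1^2)$.

Thus each visit in the window raises $h_\tau$ by $O(Q_1)$. Since all channels of feature $\tau$ increase, it raises each $a_{c,\tau}^3$ by $O(Q_1)$, and each $a_{c,\tau}^2$ by $O(Q_1^{2/3})$. With (11), no $a_{c,k}^2$ exceeds its value at the start of the window by more than $O(Q_1^{2/3})$. Their sum is $Q_1\pm O(1)$, so none falls by more than $O(Q_1^{2/3})$ either. Hence every $h_k$, and every $\mu_\tau$, changes by $O(Q_1^{7/6})$ in the window.

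By (9) and (12), however, some task starts the window with $\mu_\tau\le\mu^*-\Omega(Q_1^{3/2})$. That task is mastered during the window, when $\mu_\tau\ge1$. This is a contradiction for large $Q_1$. ∎

**Lemma D.3 (Termination).** *If $\rho<1$, the training time remaining after time $t$ is $O(\max_kz_k(t))$. In both phases, the provisional stop never occurs and $N$ is finite.*

*Proof.* For $\rho<1$, use Lemma C.2 with $\mathcal J=\{1,\dots,K\}$ and $h^*=(\mu^*+1)\mathbf r$. In every task, all modified margins are at least $\mu^*+1+v-\delta\ge\mu^*$. So $L^*\le\varepsilon/2$, whereas $L_\tau>\varepsilon$ at every step. For small $\eta$, each step lowers $\Phi$ by at least $\eta\varepsilon$. Since $z_k\ge1/R$, we have $\Phi(t)=O(\max_kz_k(t))$, which proves the first claim.

The total time is therefore $O(1/\sigma_0)$ for $\rho<1$, and it is $O(T_v)$ for $\rho>1$. Both are $o(\bar T)$, so with Lemma D.2 the stop never occurs. Only finitely many steps are taken, and a window without a step implies that all tasks are mastered. ∎

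**Lemma D.4 (Two-sided forgetting law).** *Suppose a visit $i$ to task $k$ ends at time $s$ with $v\le\frac12$. Then $1+T_i=\Theta(z_k)$, with $z_k$ evaluated at the start of the visit. Until the next visit to $k$,*
$$\Omega\big(\min\{\Delta^{1/4},\delta^{-1/3}\}\big)\le z_k(s+\Delta)\le O\big(1+\Delta^{1/4}+\delta\Delta\big).$$

*Proof.* We have $1/R\le z_k(s)\le(2C)^{1/3}$. The first claim follows from (7), and the upper bound from Lemma C.1.

By (8) and (9), there are constants $c_1,c_2>0$ such that $G_k\le-c_1z_k^{-3}$ whenever $z_k\le c_2\delta^{-1/3}$. In this range, (4) shows that a step raises $z_k^4$ by at least $12c_1\eta$. Outside it, a step lowers $z_k$ by at most $3\eta$. Therefore
$$z_k(s+\Delta)\ge\min\{(12c_1\Delta)^{1/4},\ c_2\delta^{-1/3}-3\eta\}.\qquad∎$$

## E. Relearning Times and the Phase Transition

**Proof of Theorem 5.2.** The first $i$ visits take time $O(1/\sigma_0)=o(T_v)$, so $|v|=O(\sigma_0^3)$ during them. By (10), Lemma D.4 and induction, $T_l\to\infty$ for every $l\le i$.

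Consequently, at the end of visit $i-1$, we have $h_{\tau_{i-1}}\ge\frac12$ and all other coordinates of $h$ are $o(1)$. On task $k$, the sign of the margin is then $\chi_{\tau_{i-1}}$ with probability $1-o(1)$. This proves the claim about test error.

Fix a small $\zeta>0$, and call a step *flat* if it starts with $a_j\le\zeta$ for all $j\in\{1,\dots,K\}$. The non-flat steps in the first $i$ visits take total time $O_\zeta(1)$, for the following reasons.

- The feature being trained exceeds $\zeta$ for time $O(1/\zeta)$, by (7).
- A previously trained feature exceeds $\zeta$ for time $O(\zeta^{-4})$ after its visit, by Lemma D.4.
- An unvisited feature never exceeds $\zeta$, by (10).

On flat steps, $\bar g=\frac12+O(\zeta)$, $\lambda=\frac14+O(\zeta)$ and $x=O(\zeta)$. A flat step of visit $i$ thus lowers $z_k$ by $(\frac32+O(\zeta))\eta$. If visit $i$ starts at time $t_i$, then
$$T_i=\big(\tfrac23+O(\zeta)\big)z_k(t_i)+O_\zeta(1). \tag{15}$$
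With (10), letting $\sigma_0\to0$ and then $\zeta\to0$ proves item 1.

For item 2, let $a$ be a positive channel of feature $k$ other than the largest. By (4),
$$1/a^+-1/a\ge-3\eta G_k\ge z_k^+-z_k-18\eta^2a_k .$$
The initial gap $1/a(0)-z_k(0)$ is $\Omega(1/\sigma_0)$. Summing over flat and non-flat steps gives
$$1/a(t)\ge\Omega(1/\sigma_0)-O(\zeta/\sigma_0)-O_\zeta(1).$$
For small $\zeta$, all channels but the largest are therefore $O(\sigma_0)$, and $h_k=z_k^{-3}+O(\delta)$.

Between visits $i'$ and $i$, Lemma D.4 and $\delta=o(\sigma_0^{3/4})$ give $z_k=O(\sigma_0^{-1/4})$. Hence $\delta z_k^3=o(1)$. For a step of visit $l$, (2) and (8) yield
$$(z_k^+)^4-z_k^4=-12\eta G_kz_k^3\,(1+O(x))=12\eta\big(\lambda M_{\tau_lk}^2+o(1)\big)(1+O(x)).$$
This is $(3+O(\zeta))\eta M_{\tau_lk}^2$ on flat steps and $O(\eta)$ on the others. So
$$z_k(t_i)^4=(3+O(\zeta))\sum_{i'<l<i}M_{\tau_lk}^2T_l+O_\zeta(1).$$
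The sum tends to infinity. Substitute into (15), and let $\sigma_0\to0$ and then $\zeta\to0$. ∎

**Proof of Theorem 5.3.** Finiteness of $N$ is Lemma D.3, and the final test error follows from (6). Put $Y_i=1+T_i$.

*Step 1: visits become short.* Consider visits that end with $v\le\frac12$. For $i>B$, the previous visit to $\tau_i$ has index at least $i-B$. Lemma D.4 gives a constant $c_3\ge1$ such that
$$Y_i\le f\Big(\max_{i-B<l<i}Y_l\Big),\qquad f(u)=c_3(u^{1/4}+\delta u).$$
Let $u_0=\Theta(1/\sigma_0)$ bound all the $Y_i$, and put $u_{j+1}=f(u_j)$. By induction, $Y_i\le u_j$ whenever $i>1+j(B-1)$. Since $\delta\le\sigma_0^\kappa$,
$$f(u)\le\begin{cases}2c_3\,\sigma_0^{3\kappa/4}\,u,&u\ge\sigma_0^{-\kappa},\\ 2c_3\,u^{1/4},&1\le u\le\sigma_0^{-\kappa}.\end{cases}$$
The sequence leaves the first range after $O(1)$ iterations. Afterwards, $\log u_{j+1}\le\frac14\log u_j+O(1)$. So $u_j=O(1)$ for all $j\ge j_0=\log_4\Lambda+O(1)$, and $\sum_{j\le j_0}u_j=O(1/\sigma_0)$.

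Put $i_0=1+j_0(B-1)$. Among the visits considered, those with $i\le i_0$ take total time $O(1/\sigma_0)$, and every later one takes time $O(1)$.

*Step 2: upper bounds for $\rho<1$.* Here $|v|=O(\sigma_0^3)$ throughout, so Step 1 applies to all visits. By Lemma D.4, all $z_k$ are $O(1)$ after visit $i_0+B$. By Lemma D.3, only $O(1)$ steps remain. Every window before visit $N$ contains a step, so $N\le i_0+O(1)$.

Let $i_1\le B$ be the last first visit to a task, and put $D=\sigma_0^{-1/4}+\delta/\sigma_0$. By Lemmas D.1 and D.4, each revisit before $i_1$ takes time $O(D)$, and all $z_k$ are $O(D)$ after visit $i_1$. By Lemma D.3, all later visits together take time $O(D)$.

*Step 3: lower bound for $\rho<1$.* Suppose $i\ge i_1$ and $Y_i\ge u$, where $u_*\le u\le\sigma_0^{-\kappa}$ for a large constant $u_*$. Note that $u^{1/4}\le\delta^{-1/3}$. By Lemma D.4, every task $k\ne\tau_i$ has $z_k=\Omega(u^{1/4})$ from the end of visit $i$ until its next visit. The last of these $K-1$ next visits has an index $i'\ge i+K-1$, and $Y_{i'}\ge c_4u^{1/4}$ for a constant $c_4\in(0,1]$.

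Let $k=\tau_{i'}$. At the end of any visit $l$ with $i\le l<i'$, we have $h_k\le O(u^{-3/4})$ and $h_{\tau_l}\ge\frac12$. For large $u_*$, this gives $\mu_k\le-\Omega(1)$, so visit $l$ ends with CF.

By (10), we may start with $i=i_1$ and $u=\sigma_0^{-\kappa}$. The iteration $u\mapsto c_4u^{1/4}$ stays above $u_*$ for $\log_4\Lambda-O(1)$ rounds, and each round covers at least $K-1$ visits. This proves item 1.

*Step 4: the case $\rho>1$.* Each visit lasts $O(1/\sigma_0)=o(T_v)$. So any visit starting before time $T_v/(12\omega_0)$ ends with $|v|=O(\sigma_0^3)$, and by Step 1 there are $\Omega(T_v)$ such visits. Each ends with $h_{\tau_i}\ge\frac12$, so (12) gives a task with $\mu_\tau\le-\Omega(1)$. For $i\ge B$, that task has been mastered before, and the visit ends with CF.

Conversely, there are $O(T_v)$ steps in total, and every window before visit $N$ contains one. Hence $N=\Theta(T_v)$. After visit $N$, all $\mu_\tau\ge1$, and (12) gives $v\ge1$. ∎

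**Proof of Corollary 5.4.** The first pass consists of the first $K$ visits of a cyclic schedule. At its end, $h\le(\mu^*+3)\mathbf r$, all $z_k$ are $O(D)$, and negative channels are $O(\sigma_0)$.

By assumption, $D=o(T^*/n)$. Provisionally stop the replay before its duration exceeds $T^*/n=o(1/\sigma_0)$, or if $Q>R^2$. Item 1 of Lemma B.1 applies throughout. By (4), each reciprocal $1/a$ changes by at most $6\eta$ per step. So negative channels and the channels of the general feature remain $O(\sigma_0)$.

The stored point of task $\tau$ therefore has margin
$$h_\tau+v-\sum_kM_{\tau k}h_k+b=\mu_\tau+o(1).$$
A step on it requires $\mu_\tau<\mu^*$, raises $h_\tau$ by at most $1$, and lowers every other $h_k$. As in Lemma D.2, the bound $h\le(\mu^*+3)\mathbf r$ persists, so $Q<R^2$.

Lemma C.2 applies to a single training point. With $h^*=(\mu^*+1)\mathbf r$, it again shows that each step lowers $\Phi$ by at least $\eta\varepsilon$. Since $\Phi=O(D)$ when replay begins, replay ends after time $O(D)$, before the provisional stop. Every stored point then has loss at most $\varepsilon$. Thus $\mu_\tau\ge1$ for every task, and every test error is $o(1)$. ∎
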